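# The Inlier Threshold for Recovering the Symmetry in K-Best Transformation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many adversarial outliers K-best transformation synchronization can tolerate when the number $K$ of symmetries is unknown. We use the random graph model of Sun, Zhuo, Mohan and Huang, with $n$ scans, exact inliers, bounded $K$ and expected degree $\Delta\gg\log n$. For exactly symmetric objects, and outliers chosen after seeing the inliers, the critical inlier rate is $2/3+\Theta(\Delta^{-1/2})$. The coefficient of $\Delta^{-1/2}$ lies strictly between the values given by the Kesten–Stigum bound and by the ground state of a spin glass. Above this window, recovery takes polynomial time when $\Delta\ge n^{\Omega(1)}$. If the adversary also chooses which edges to corrupt, the critical rate for $K$ is $3/4+(P_*/2+o(1))\Delta^{-1/2}$, where $P_*$ is the Parisi constant. For approximately symmetric objects, we find the exact range of the bias in which both the symmetry and the single-best poses can be recovered. This range shows that the single-best guarantee of the original paper cannot hold as stated.

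## 1. Introduction

Transformation synchronization turns pairwise alignments between scans into one pose per scan. If the scanned object has $K$ symmetries, a correct alignment can be any of $K$ transformations. Sun, Zhuo, Mohan and Huang [1] therefore proposed K-best synchronization, which returns $K$ poses per scan and infers $K$ from the data. On a random graph of expected degree $n^{1/(d-\epsilon)}$, they state exact recovery when the inlier rate exceeds $c^{1/d}$, where $c>0.75$ and $d>3$. This rate is above $0.9$, and it tends to $1$ as $d$ grows.

In this paper, we ask how low the inlier rate $p$ can go. The obstacle is $K$ itself. If an object has a half-turn symmetry, half of the inliers display the half-turn. When $1-p\ge p/2$, outliers can forge this evidence on an asymmetric object. So $p>2/3$ is necessary.

With about $n\Delta/2$ independent edges, one might expect $2/3$ to be accurate up to the sampling error $(n\Delta)^{-1/2}$. It is not. An object with a half-turn symmetry offers $2^{n-1}$ ways to select one pose per scan. An adversary who has seen the inliers can find a selection that happens to agree with more than half of them, and can make every outlier agree with it too. The best selection is the ground state of a spin glass. This moves the threshold by order $\Delta^{-1/2}$, which is $\sqrt n$ times the sampling error.

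We prove three results. All assume exact inliers and bounded $K$.

- **Exact symmetry.** For $\Delta\gg\log n$, the threshold lies between $2/3+0.272/\sqrt\Delta$ and $2/3+0.416/\sqrt\Delta$. The two coefficients come from the Kesten–Stigum bound and from the ground state energy, and we show that neither is tight. Our estimator runs in polynomial time at all the densities considered in [1].
- **Chosen outlier locations.** If the adversary also selects the corrupted edges and $\Delta\to\infty$, the threshold for $K$ is $3/4+(P_*/2+o(1))/\sqrt\Delta$.
- **Approximate symmetry.** Suppose that one mode carries an extra mass $\alpha$, with $\alpha,p$ fixed and $\Delta\gg\log n$. Both the symmetry and the single-best poses can be recovered if and only if $1-p<\alpha<3p-2$. This requires $p>3/4$.

We do not determine the exact coefficient in the first result.

## 2. Related Works

**Synchronization with symmetries.** The closest work is [1], which gives sufficient conditions only. Symmetric and multi-modal inputs are also treated algorithmically in [2, 3]. Recent papers recover a permutation group from erroneous samples [4] and detect symmetry in multi-reference alignment [5]. Guarantees for robust synchronization, such as [6, 7], concern a single solution. We know of no earlier threshold for identifying $K$ from relative poses.

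**Adversarial contamination.** The first-order bound $2/3$ is an instance of Huber's observation that overlapping contamination neighborhoods cannot be told apart [8]. Adversaries who see the clean data are known to be stronger in mean testing [9]. Hopkins and Li [10] study adversarial values at random locations on trees.

**Detection thresholds.** We use the second moment method for planted models [11, 12]. For independent sign flips, it works up to the Kesten–Stigum bound. Moitra, Perry and Wein [13] showed that, at each fixed degree, an adversary who makes helpful changes can move this threshold in the block model. Our mechanism is different: we leave the law of the flipped edges unchanged and correlate them with a set that the observer cannot see.

**Spin glasses.** For independent standard Gaussians $\gamma_{ij}$, the limit
$$P_*=\lim_{n\to\infty} n^{-3/2}\,\mathbb E\max_{x\in\{\pm1\}^n}\sum_{i<j}\gamma_{ij}x_ix_j\approx0.7632$$
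exists and is given by the Parisi formula [14]. Its universality [15] and its role in cuts of random graphs [16] are known. Lemma A.1 is the version of these facts that we need.

**Spectral techniques.** Our candidate generation combines the propagation idea of [1] with eigenspace enumeration for unique games [17, 18].

## 3. Approach

We state the problem in Section 3.1, describe the hard instances in Section 3.2, and present the estimator in Sections 3.3 and 3.4.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** There are unknown poses $g_1=I,g_2,\dots,g_n\in SE(3)$ and an unknown finite subgroup $H\subset SE(3)$. Its order $K$ is at most a known constant $K_{\max}\ge2$. Each edge $ij$ of a graph $(V,E)$ carries a measurement $T_{ij}$, with $T_{ji}=T_{ij}^{-1}$. An inlier has the form
$$T_{ij}=g_jh_{ij}g_i^{-1},\qquad h_{ij}\in H,$$
and an outlier is arbitrary. The K-best problem asks for $K$ and the sets $g_iH$. The single-best problem asks for the poses $g_i$.

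We write $\Delta=np_e$, where $p_e$ is the edge probability, and $p$ for the inlier rate. Put
$$\eta=1-p,\qquad \lambda=(3p-2)\sqrt{\Delta/p}.$$
The parameter $\lambda$ increases with $p$. For bounded $\lambda$ and $\Delta\to\infty$, we have $p=2/3+(\sqrt{2/27}\,\lambda+o(1))/\sqrt\Delta$.

A *candidate of size* $K'\le K_{\max}$ is a family of $K'$-element sets $\mathcal T_i\subset SE(3)$ with $I\in\mathcal T_1$. An edge is *consistent* with it if $T_{ij}\mathcal T_i=\mathcal T_j$. Define the *labels* $z_i=g_i^{-1}\mathcal T_i$, on which $H$ acts by left multiplication. An inlier is consistent exactly when $h_{ij}z_i=z_j$. A label fixed by $H$ is a union of cosets, so it has at least $K$ elements.

**Approach overview.** The lower bounds make a group look like a subgroup of index two. The estimator lists candidates, tests whether their inconsistent edges could be outliers, and returns the smallest candidate that passes.

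### 3.2. Hiding a Symmetry

Fix groups $H_0\subset H_1$ of index two with $|H_1|\le K_{\max}$, and take $r\in H_1\setminus H_0$. The simplest example is $H_0=\{I\}$ with $r$ a half-turn. A measurement *of sign* $+1$ is a uniform element of $H_0$, and one of sign $-1$ is a uniform element of $rH_0$. We use two kinds of instances.

- Take $H=H_1$ and all $g_i=I$. The inliers have independent uniform signs.
- Take $H=H_0$ and $x\in\{\pm1\}^n$. Set $g_i=I$ if $x_i=x_1$, and $g_i=r$ otherwise. The inlier on $ij$ has sign $x_ix_j$.

In the first kind, the adversary selects a vector $x$ and gives each outlier the sign $x_ix_j$. The inliers that disagree with $x$ must then pass for the outliers of an instance of the second kind. A ground state $x$ minimizes their number, but they must also look like a *random* set of edges. Supplement B constructs a suitable rule for selecting $x$.

### 3.3. Transformation Propagation and Candidate Generation

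This step is used when $\Delta\ge n^c$ for a fixed $c>0$. Put $k=\lceil3/c\rceil$ and $\epsilon_0=1/(600\sqrt{K_{\max}})$.

1. Compose the measurements along every walk of length $k$ from vertex $1$. Let $\Lambda_i$ contain the transformations produced by at least $(\Delta/2)^k/(nK_{\max})$ walks ending at $i$.
2. Let $M$ be the adjacency matrix on $\{(i,T):T\in\Lambda_i\}$ that joins $(i,T)$ to $(j,T_{ij}T)$. Form the span of its eigenvectors with eigenvalue of modulus at least $\epsilon_0\Delta$. Take an $\epsilon_0\sqrt n$-net of the ball of radius $\sqrt{nK_{\max}}$ in this span.
3. From each net point, iterate $z\mapsto\mathbf 1\{Mz\ge\Delta/2\}$ for $\lceil\log_2n\rceil+2$ rounds. Keep the result if its support describes a candidate.

For sparser graphs we search over all candidates instead.

### 3.4. Estimation of K

The estimator uses two absolute constants $t$ and $\lambda_1$, fixed in Supplement C. It sets $p$ to the value at which $\lambda=\lambda_1$. Given a candidate, let $\iota_i$ count its inconsistent edges at $i$, and put
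$$d_i=\frac{\iota_i-\eta\deg(i)}{\sqrt{p\eta\Delta}}.$$
Write $\Gamma(t)=\mathbb E(Z-t)_+$ for a standard Gaussian $Z$. The *gap* of a graph is the second smallest eigenvalue of its Laplacian. The candidate passes if both of the following hold:

- **(T1)** its consistent edges form a graph with gap at least $0.6\Delta$;
- **(T2)** $\frac1n\sum_i\min(d_i,t)\le-\frac78\Gamma(t)$.

We return a passing candidate of smallest size. The truncation in (T2) exploits the fact that random outliers leave some vertices with unusually many inconsistent edges, while a ground state leaves fewer such vertices.

## 4. Analysis

This section states the results. The proofs are in the supplemental material.

**Noise model.** Each pair is an edge with probability $p_e$, and each edge is an inlier with probability $p$. An inlier has $h_{ij}=I$ with probability $\alpha/p$, and otherwise $h_{ij}$ is uniform in $H$. All these choices are independent. An adversary sees them and then assigns the outliers.

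This is the model of [1] with $p_g=p$, bias $\delta=\alpha(K-1)/K$, and no discretization error. Exact symmetry means $\alpha=0$. An *instance* consists of a group, poses and an adversary. "With high probability" means with probability $1-o(1)$, uniformly over instances.

**Exact recovery conditions.**

**Theorem 4.1 (Main theorem).** *Let $\alpha=0$. There are absolute constants $c_0>0$ and $1<\lambda_0<\lambda_1<2P_*$ with the following properties.*

*(a) Suppose $\Delta\to\infty$ and $\lambda\le\lambda_0$. For large $n$, every estimator of $K$ errs with probability at least $c_0$ on some instance with $H\in\{H_0,H_1\}$.*

*(b) Suppose $\Delta/\log n\to\infty$ and $\lambda\ge\lambda_1$. With high probability, the estimator of Section 3.4 returns $K$ and all the sets $g_iH$.*

*(c) If moreover $\Delta\ge n^c$ for a fixed $c>0$, the candidates of Section 3.3 suffice, and the estimator runs in polynomial time with exact real arithmetic.*

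The values $\lambda=1$ and $\lambda=2P_*$ give the coefficients $0.2721\ldots$ and $0.4154\ldots$ of the introduction. The margins $\lambda_0-1$ and $2P_*-\lambda_1$ in our proof are small, and we have not optimized them.

When the outlier set need not look random, the ground state gives the exact answer.

**Theorem 4.2.** *Let $\alpha=0$ and $\Delta\to\infty$. Suppose that every edge first receives an inlier measurement, and the adversary then replaces at most $(1-p)|E|$ measurements of its choice. Let $p=3/4+b/\sqrt\Delta$ with $b$ fixed.*

*(a) If $b<P_*/2$, every estimator of $K$ errs with probability at least $1/2-o(1)$ on some instance with $H\in\{H_0,H_1\}$.*

*(b) If $b>P_*/2$, then $K$ can be recovered with high probability.*

For approximate symmetries, the two goals pull the bias in opposite directions.

**Theorem 4.3.** *In the noise model above, fix $0<p<1$ and $0\le\alpha\le p$.*

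*(a) If $\alpha\le1-p$ and $K\ge2$, every estimator of $(g_i)$ errs with probability at least $1/2-o(1)$ on some instance, even when given $H$ and all the sets $g_iH$.*

*(b) If $\alpha\ge3p-2$, there are instances with $H=H_0$ and $H=H_1$ whose measurements have the same law. Their outliers are independent of the inliers.*

*(c) If $1-p<\alpha<3p-2$ and $\Delta/\log n\to\infty$, then $H$ and all the poses $g_i$ can be recovered with high probability.*

We make no claim about running time in Theorems 4.2 and 4.3.

Theorem 4.2 of [1] asserts single-best recovery once $\delta$ exceeds a quantity that tends to zero. For any fixed $p_g<1$ and $K\ge 2$, part (a) rules this out throughout $0<\delta\le(1-p_g)(K-1)/K$. That statement therefore needs an additional restriction on the outliers or on $\delta$.

## 5. Conclusions

With exact inliers and bounded $K$, the inlier rate $c^{1/d}$ of [1] can be lowered to $2/3+\Theta(\Delta^{-1/2})$, and no further. Recovering the single-best poses as well requires a rate above $3/4$. The main question left open is whether Theorem 4.1 has a single critical value of $\lambda$, and what it is. Noisy inliers and growing $K$ are also not covered here.

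# Supplemental Material

## A. Preliminaries

An instance with inlier rate $p$ is also an instance with any smaller rate, since outliers may imitate inliers. In Theorem 4.1 we may therefore assume $\lambda=\lambda_0$ in (a) and $\lambda=\lambda_1$ in (b) and (c). In particular, $p\to2/3$.

We use two standard bounds, each valid with high probability.

- **(F1)** [19] Consider a sum of independent centered symmetric $N\times N$ matrices $X_e$, with $\|X_e\|\le2$ and $\|\sum_e\mathbb EX_e^2\|\le v$, where $v\ge\log N$. Its norm is $O(\sqrt{v\log N})$.
- **(F2)** [20] Consider a symmetric $n\times n$ matrix whose entries above the diagonal are independent, symmetrically distributed, bounded by $1$ and of variance at most $D/n$, where $D\ge\log n$. With zero diagonal, its norm is $O(\sqrt D)$.

By (F1) and Chernoff's bound, in an Erdős–Rényi graph of expected degree $D\gg\log n$, all degrees and all Laplacian eigenvalues but the first are $(1+o(1))D$.

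**Lemma A.1.** *Let $y_{ij}\in\{0,\pm1\}$, $i<j$, be independent and symmetric with variance $D/n$, where $D\to\infty$. Put $\mathcal H(x)=\sum_{i<j}y_{ij}x_ix_j$. With high probability,*
$$\max_{x\in\{0,\pm1\}^n}\mathcal H(x)=\max_{x\in\{\pm1\}^n}\mathcal H(x)=(P_*+o(1))\,n\sqrt D.$$

*Proof.* The maxima agree because $\mathcal H$ is multilinear. The function $\beta^{-1}\log\sum_xe^{\beta\mathcal H(x)}$ is within $n/\beta$ of the maximum, and its third derivatives in the $y_{ij}$ are $O(\beta^2)$. Replacing the $y_{ij}$ one at a time by Gaussians of the same variance changes its mean by $O(\beta^2nD)$. For $\beta=D^{-1/3}$, both errors are $O(nD^{1/3})$. By the Efron–Stein inequality, the maximum has variance at most $nD$. ∎

## B. Proof of Theorem 4.1(a)

Throughout, $1\le\lambda\le2$, $n$ is large, and implied constants are absolute. Put $\theta=(3p-2)/p$. Then
$$\theta\to0,\qquad p\,p_e\theta^2=\lambda^2/n,\qquad \tfrac p2(1-\theta)=\eta,\qquad \tfrac p2(1+\theta)=1-2\eta.$$

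### B.1. Reduction to a second moment

A *pattern* $\omega$ gives each pair one of four states: $\varnothing$ (no edge), $+$ or $-$ (an inlier of that sign), or $*$ (an outlier). Let $y(\pm)=\pm1$ and $y(\varnothing)=y(*)=0$. Define two product laws by the following probabilities.

| | $\varnothing$ | $+$ | $-$ | $*$ |
|---|---|---|---|---|
| $P$ | $1-p_e$ | $p_ep/2$ | $p_ep/2$ | $p_e\eta$ |
| $P_\theta$ | $1-p_e$ | $p_e(1-2\eta)$ | $p_e\eta$ | $p_e\eta$ |

The density of $P_\theta$ with respect to $P$ is $\prod_{i<j}(1+\theta y(\omega_{ij}))$. Let $\omega^x$ be the pattern obtained by multiplying the sign on each pair $ij$ by $x_ix_j$. This operation preserves $P$. Write $F$ for the set of edges in state $-$.

**Lemma B.1.** *Let $L$ be a probability density with respect to $P$, under which $(E,F)$ has the same law as under $P_\theta$. Put $\bar L(\omega)=\mathbb E_xL(\omega^x)$ with $x$ uniform. If $\mathbb E_P\bar L^2\le C$, then every estimator of $K$ errs with probability at least $1/(4C)$ on some instance.*

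*Proof.* In experiment 0, take $H=H_0$ with $x$ uniform, and give every outlier the sign $-x_ix_j$.

In experiment 1, take $H=H_1$, so that the pattern has law $P$. The adversary draws $x$ with probability proportional to $L(\omega^x)$, or arbitrarily if $\bar L(\omega)=0$. It gives every outlier the sign $x_ix_j$. The observed sign then differs from $x_ix_j$ exactly on $F(\omega^x)$.

If $\omega$ had law $\bar LP$ instead, then $x$ would be uniform and $\omega^x$ would be independent of it with law $LP$. Given the graph, $F(\omega^x)$ would contain each edge independently with probability $\eta$. The measurements would thus have the law of experiment 0.

Let $\pi(\omega)$ be the probability that the estimator answers $|H_0|$ in experiment 1, given $\omega$. Let $e_0,e_1$ be the two error probabilities. By Cauchy–Schwarz,
$$1-e_0=\mathbb E_P[\bar L\pi]\le\sqrt{C\,\mathbb E_P\pi}\le\sqrt{Ce_1}.$$
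So $e_0\ge1/2$ or $e_1\ge1/(4C)$. Experiment 0 is an average of instances, and $C\ge1$, so the claim follows. ∎

### B.2. The density

Define $\theta'=\theta(1+O(\theta))$ by
$$(1-2\eta)\sin\theta=\eta\sin\theta',\qquad\text{equivalently}\qquad(1+\theta)\sin\theta=(1-\theta)\sin\theta'.\tag{1}$$
Define functions on the states by $\phi_1(+)=\phi_2(+)=\theta$ and $\phi_1(-)=\phi_2(*)=-\theta'$, with all other values zero.

Take disjoint vertex sets $V_0,V_1,V_2$, each of size $m=\lfloor n/3\rfloor$. For $i\in V_0$, put
$$u_i=\sin\sum_{j\in V_1}\phi_1(\omega_{ij}),\qquad v_i=\sin\sum_{j\in V_2}\phi_2(\omega_{ij}).$$
For a constant $0<\epsilon<1$ to be chosen, set
$$L(\omega)=\prod_{i<j}\bigl(1+\theta y(\omega_{ij})\bigr)\prod_{i\in V_0}(1-\epsilon u_iv_i).$$
This function is positive.

Condition on $(E,F)$ under $P_\theta$. The other edges are independently $+$ or $*$, with odds $(1-2\eta):\eta$. By (1), the conditional mean of each $e^{\mathrm i\phi_2(\omega_{ij})}$ is real, so each $v_i$ has conditional mean zero. The variables $u_i,v_i$ all depend on disjoint sets of pairs. Hence $\prod_i(1-\epsilon u_iv_i)$ has conditional mean one, and $L$ satisfies the first hypothesis of Lemma B.1.

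### B.3. The contribution of one vertex

We have $\mathbb E_P\bar L^2=\mathbb E_\sigma\mathbb E_P[L(\omega)L(\omega^\sigma)]$ with $\sigma\in\{\pm1\}^n$ uniform. Fix $\sigma$. Let $w_k$ be its average on $V_k$, and let $w=(w_0,w_1,w_2)$.

Let $\tilde{\mathbb E}$ refer to the product law whose density on the pair $ij$ is
$$\frac{(1+\theta y)(1+s\theta y)}{1+s\lambda^2/n},\qquad s=\sigma_i\sigma_j.$$
This law is invariant under $\omega\mapsto\omega^\sigma$. Write $u_i',v_i'$ for the values of $u_i,v_i$ at $\omega^\sigma$. Independence gives
$$\mathbb E_P[L(\omega)L(\omega^\sigma)]=\prod_{i<j}\Bigl(1+\frac{\lambda^2\sigma_i\sigma_j}n\Bigr)\prod_{i\in V_0}R_i,\tag{2}$$
where
$$0\le R_i=1-2\epsilon\,\tilde{\mathbb E}u_i\,\tilde{\mathbb E}v_i+\epsilon^2\,\tilde{\mathbb E}[u_iu_i']\,\tilde{\mathbb E}[v_iv_i'].$$

To evaluate these terms, put $f_0=1+\theta y$ and $f_k=f_0e^{\mathrm i\phi_k}$ for $k=1,2$. Let $f,f'$ be any two of these functions or their conjugates. Both equal $1$ on $\varnothing$ and $1+O(\theta)$ elsewhere. By (1), their $P$-means are real and equal to $1+O(1/n)$.

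Split $f'=f'_{\rm ev}+f'_{\rm od}$ according to parity under the swap of $+$ and $-$. For $s=\pm1$,
$$\mathbb E_P[ff'_{\rm ev}]+s\,\mathbb E_P[ff'_{\rm od}]=1+O(1/n).$$
Taking logarithms, for $i\in V_0$ and $k=1,2$ we obtain
$$\prod_{j\in V_k}\frac{\mathbb E_P[ff'_{\rm ev}]+\sigma_i\sigma_j\mathbb E_P[ff'_{\rm od}]}{1+\sigma_i\sigma_j\lambda^2/n}=e^{a+b\sigma_iw_k}+O(1/n),\tag{3}$$
where $a=m(\mathbb E_P[ff'_{\rm ev}]-1)$ and $b=m(\mathbb E_P[ff'_{\rm od}]-\lambda^2/n)$ are bounded.

*The term of order $\epsilon$.* The means $\tilde{\mathbb E}u_i$ and $\tilde{\mathbb E}v_i$ are the imaginary parts of (3) for $(f,f')=(f_k,f_0)$, with $k=1$ and $k=2$ respectively. Put $\kappa=\lambda^2/3$. Here $a$ is real and equals $-\kappa/2+o(1)$. Also
$$b=m\theta\,\mathbb E_{P_\theta}\bigl[y(e^{\mathrm i\phi_k}-1)\bigr]=\begin{cases}\mathrm i\kappa+o(1),&k=1,\\ \mathrm i\kappa/2+o(1),&k=2.\end{cases}$$
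Taylor expansion gives
$$\tilde{\mathbb E}u_i\,\tilde{\mathbb E}v_i=\gamma w_1w_2+O(|w|^3+1/n),\qquad\gamma=\tfrac12\kappa^2e^{-\kappa}+o(1)\ge\tfrac1{30}.$$

*The term of order $\epsilon^2$.* Use $\sin\Phi\sin\Phi'=\frac12\operatorname{Re}(e^{\mathrm i\Phi-\mathrm i\Phi'}-e^{\mathrm i\Phi+\mathrm i\Phi'})$, and apply (3) to $(f_k,\bar f_k)$ and $(f_k,f_k)$. This gives
$$\tilde{\mathbb E}[u_iu_i']=A(\sigma_iw_1)+O(1/n),\qquad\tilde{\mathbb E}[v_iv_i']=B(\sigma_iw_2)+O(1/n).$$
The functions $A,B$ do not depend on $i$, and they and their first two derivatives are bounded on $[-1,1]$.

By (1), the even part of $f_1$ is real. So the two values of $a$ for $k=1$ coincide, and $A(0)=0$. Consequently
$$\sum_{i\in V_0}\tilde{\mathbb E}[u_iu_i']\,\tilde{\mathbb E}[v_iv_i']=mA'(0)B(0)w_0w_1+O(m|w|^2+1)=O(m|w|^2+1).$$

### B.4. Summing over overlaps

Applying $1+z\le e^z$ to each factor shows that (2) is at most $Ce^{m\Psi(w)}$, where
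$$\Psi(w)=\frac{\lambda^2}6(w_0+w_1+w_2)^2-2\epsilon\gamma w_1w_2+C\epsilon|w|^3+C\epsilon^2|w|^2.$$

Let $w^\perp$ be the part of $w$ orthogonal to $(1,1,1)$. The first term of $\Psi$ equals $\frac{\lambda^2}2(|w|^2-|w^\perp|^2)$, and $w_1w_2=|w|^2/3+O(|w||w^\perp|)$. For any constant $C$,
$$C\epsilon|w||w^\perp|\le\tfrac12|w^\perp|^2+O(\epsilon^2|w|^2),\qquad C\epsilon|w|^3\le\tfrac1{72}|w|^4+O(\epsilon^2|w|^2).$$
Since $\lambda\ge1$, it follows that
$$\Psi(w)\le\Bigl(\frac{\lambda^2}2-\frac\epsilon{45}+C'\epsilon^2\Bigr)|w|^2+\frac{|w|^4}{72}.$$
Fix $\epsilon$ with $C'\epsilon\le1/90$. Set $\zeta=\epsilon/90$ and $\lambda_0^2=1+\zeta$. At $\lambda=\lambda_0$, the coefficient of $|w|^2$ is at most $(1-\zeta)/2$.

Let $J(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$. Then $J(s)\ge s^2/2+s^4/12$, so $\sum_kJ(w_k)\ge|w|^2/2+|w|^4/36$. Therefore
$$\Psi(w)\le(1-\zeta)\sum_kJ(w_k).$$
The three $w_k$ are independent, and Chernoff's bound gives $\Pr[mJ(w_k)\ge z]\le2e^{-z}$. Hence $\mathbb Ee^{(1-\zeta)mJ(w_k)}\le2/\zeta$, and $\mathbb E_P\bar L^2\le C(2/\zeta)^3$. Lemma B.1 completes the proof. ∎

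## C. Proof of Theorem 4.1(b) and (c)

All estimates in this section hold with high probability, simultaneously for all candidates.

### C.1. The true candidate passes

Its consistent edges include all inliers. Their gap is thus at least $(p-o(1))\Delta$, which gives (T1).

Let $k_i$ be the number of inliers at $i$, and put $Z_i=(k_i-p\deg(i))/\sqrt{p\eta\Delta}$. For every fixed Lipschitz function $\varphi$,
$$\frac1n\sum_i\varphi(Z_i)\to\mathbb E\varphi(Z)\quad\text{in probability}.\tag{4}$$
Indeed, the mean converges by the central limit theorem and $\mathbb EZ_i^2\le1$. The variance is $O(1/n)$ by Efron–Stein.

The true candidate has $d_i\le-Z_i$. So the left side of (T2) is at most $\mathbb E\min(Z,t)+o(1)=-\Gamma(t)+o(1)$, and (T2) holds.

### C.2. Test (T1) leaves one orbit of size at most two

Suppose the labels meet more than one $H$-orbit. Let $S$ be the set of vertices whose labels lie in one of these orbits. Every consistent edge leaving $S$ is an outlier. Testing the Laplacian on the centered indicator of $S$ bounds the gap by the largest Laplacian eigenvalue of the outlier graph. This is $(\eta+o(1))\Delta$, so (T1) fails.

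Thus all labels lie in one orbit $O$, which is isomorphic to $H/H'$ for a subgroup $H'$. Up to this isomorphism there are at most $2^KK^n$ labelings. For each of them, the inliers are consistent independently with probability $1/|O|$.

If $|O|\ge3$, Chernoff's bound and a union bound show that the consistent graph has average degree at most $(p/3+\eta+o(1))\Delta=(5/9+o(1))\Delta$. The gap is at most $n/(n-1)$ times the average degree, so (T1) fails again.

### C.3. Test (T2) excludes an orbit of size two

If $|O|=2$, then $H$ acts on $O$ through one of boundedly many nontrivial characters $\chi:H\to\{\pm1\}$. Identify the labels with $x_i\in\{\pm1\}$. Set $y_{ij}=\chi(h_{ij})$ on inliers and $y_{ij}=0$ on other pairs. Lemma A.1 applies with $D=p\Delta$.

Put $\ell_i=x_i\sum_jy_{ij}x_j$. Counting only inconsistent inliers gives $\iota_i\ge(k_i-\ell_i)/2$. All degrees are $(1+o(1))\Delta$, so
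$$d_i\ge\frac{Z_i}2+\frac1{2\sqrt\eta}\Bigl(\lambda-o(1)-\frac{\ell_i}{\sqrt{p\Delta}}\Bigr).\tag{5}$$

Let $R=\{i:d_i>t\}$ and $s=|R|/n$. Write $x_R$ for $x$ with the coordinates outside $R$ set to zero. Comparing coefficients edge by edge, and then using Lemma A.1 and (F2),
$$\sum_{i\notin R}\ell_i=\mathcal H(x)+\mathcal H(x_{V\setminus R})-\mathcal H(x_R)\le(2P_*+C_1s+o(1))\,n\sqrt{p\Delta}$$
for an absolute constant $C_1$. By (4),
$$\frac1n\sum_{i\notin R}Z_i\ge\frac1n\sum_iZ_i-ts-\frac1n\sum_i(Z_i-t)_+=-ts-\Gamma(t)-o(1).$$
Sum (5) over $i\notin R$ and use $\eta\to1/3$. This gives
$$\frac1n\sum_i\min(d_i,t)\ge\frac s2\bigl(t-\sqrt3(\lambda+C_1)\bigr)+\frac{\sqrt3}2(\lambda-2P_*)-\frac{\Gamma(t)}2-o(1).$$

Now fix $t=\sqrt3(2+C_1)$ and $\lambda_1=2P_*-\Gamma(t)/3$. The first term is nonnegative. The right side is therefore at least $-(\frac12+\frac{\sqrt3}6)\Gamma(t)-o(1)$, which exceeds $-\frac78\Gamma(t)$. So (T2) fails.

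Every passing candidate thus has all labels equal to one set $z$ fixed by $H$. Since $I\in z$, we have $H\subseteq z$. The true candidate is the unique passing candidate of smallest size. This proves (b). Comparing (a) and (b) also gives $\lambda_0<\lambda_1$. ∎

### C.4. Section 3.3 finds the true candidate

*Step 1.* Let $\mathcal F=\{(i,T):T\in g_iH\}$. The inliers define a graph on $\mathcal F$ that joins $(i,T)$ to $(j,T_{ij}T)$. Its degrees are $(1+o(1))p\Delta$. By (F1), its adjacency matrix is within $O(\sqrt{\Delta\log n})$ of a constant matrix.

The nontrivial eigenvalues of its random walk are therefore $O(\sqrt{\log n/\Delta})$, and their $k$-th powers are $o(1/n)$. Hence there are $(1+o(1))(p\Delta)^k/(nK)$ walks of length $k$ from $(1,I)$ to each point of $\mathcal F$. Since $p>0.6$, we get $g_iH\subseteq\Lambda_i$.

The same argument counts $(1+o(1))\Delta^k/n$ walks from $1$ to $i$ in $(V,E)$. Thus $|\Lambda_i|\le N_0:=2^{k+1}K_{\max}$.

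*Step 2.* Let $A$ be the adjacency matrix of $(V,E)$. Each closed walk in this graph has at most $N_0$ lifts, so
$$\operatorname{tr}M^{2k}\le N_0\operatorname{tr}A^{2k}\le2N_0\Delta^{2k}.$$
The span in Step 2 has dimension at most $2N_0\epsilon_0^{-2k}$, so the net can be taken of bounded size.

Let $f$ be the indicator of $\mathcal F$. Since $\|M\|\le2\Delta$, a net point $z$ nearest to the projection of $f$ satisfies
$$\|Mz-Mf\|\le3\epsilon_0\Delta\sqrt{nK_{\max}}.$$

*Step 3.* Inliers preserve $\mathcal F$ and its complement. So $Mf\ge0.6\Delta$ on $\mathcal F$, and $Mf\le0.4\Delta$ elsewhere. The first round therefore makes at most $900\epsilon_0^2K_{\max}n=n/400$ errors.

Suppose the current errors lie over a vertex set $S$ with $|S|\le n/400$. A vertex with an error in the next round has at least $\Delta/10$ neighbors in $S$. By (F1), the number of such vertices is at most
$$100\|A\mathbf 1_S\|^2/\Delta^2\le100\bigl(\sqrt{|S|/n}+o(1)\bigr)^2|S|\le|S|/2.$$
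The iteration thus ends at $f$.

For fixed $c$ and $K_{\max}$, these steps and both tests take polynomial time. This proves (c). ∎

## D. Proof of Theorem 4.2

**(a)** Take $H=H_1$, with uniform signs $y_{ij}$ on the edges. Let $x$ be a uniformly chosen maximizer of $\mathcal H$, and let $F$ be the set of edges with $y_{ij}\ne x_ix_j$. By Lemma A.1, with high probability,
$$|F|=|E|/2-(P_*/2+o(1))n\sqrt\Delta,\qquad 2\eta|E|=|E|/2-(b+o(1))n\sqrt\Delta.$$
So a fixed rule splits $F$ into sets $F_1,F_2$, each of size at most $\eta|E|$. The adversary reverses the signs on $F_1$.

Given $E$, the law of $y$ is invariant under multiplication by $(\sigma_i\sigma_j)$ for any $\sigma\in\{\pm1\}^n$. Hence $x$ is uniform and independent of $E$.

Now take $H=H_0$ with uniform $x$. This adversary samples $F$ from its conditional law given $(E,x)$ in the first experiment, and reverses the signs on $F_2$. In both experiments, the observed sign differs from $x_ix_j$ exactly on $F_2$.

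If the budget would be exceeded, both adversaries do nothing. This has probability $o(1)$, so the two laws are at total variation distance $o(1)$.

**(b)** Return the smallest size of a candidate with at least $p|E|$ consistent edges. The true candidate qualifies.

Suppose one of size less than $K$ qualifies. None of its labels is fixed by $H$. Before corruption, the number $N$ of edges consistent with it was at least
$$(2p-1)|E|=|E|/2+(b+o(1))n\sqrt\Delta.\tag{6}$$
We show that, with high probability, no labeling without fixed labels achieves this.

Identifying isomorphic orbits can only increase $N$. We may therefore take all labels in one $H$-set of bounded size, with no fixed points. Let $n_O$ count the vertices with labels in the orbit $O$. Bernstein's inequality and a union bound over labelings give
$$N=\frac{p_e}2\sum_O\frac{n_O^2}{|O|}+O(n\sqrt\Delta)\le\frac\Delta2\max_O\frac{n_O}{|O|}+O(n\sqrt\Delta).$$
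With (6), this forces one orbit of size two to contain the labels of all but $O(n/\sqrt\Delta)$ vertices. By Chernoff's bound and a union bound, every set of that many vertices spans $O(n)$ edges.

Let $\chi$ be the character of this orbit, and put $y_{ij}=\chi(h_{ij})$ on the edges. Encode the labels in the orbit by $x_i=\pm1$, and put $x_i=0$ elsewhere. No edge between different orbits is consistent. By Lemma A.1, applied to each of the boundedly many characters,
$$N\le\tfrac12|E|+\tfrac12\mathcal H(x)+O(n)\le|E|/2+(P_*/2+o(1))n\sqrt\Delta.$$
This contradicts (6). ∎

## E. Proof of Theorem 4.3

Put $\beta=p-\alpha$. Write $U_X$ for the uniform law on $X$, and $[g]$ for the point mass at $g$.

**(a)** Let $(g_i)$ and $(g_i')$ be independent and uniform in $\{I\}\times H^{n-1}$. The true poses are $(g_i)$, so every set $g_iH$ equals $H$.

Independently for each outlier, the adversary outputs $g_j'g_i'^{-1}$ with probability $\alpha/\eta$, and a uniform element of $H$ otherwise. Given $g$ and $g'$, the measurements are independent, with laws
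$$\alpha[g_jg_i^{-1}]+\alpha[g_j'g_i'^{-1}]+(1-2\alpha)U_H.$$
This is symmetric in $g$ and $g'$. They differ with probability $1-K^{1-n}$, so any estimator succeeds with probability at most $1/2+o(1)$.

**(b)** The hypothesis says that $\beta\le2\eta$. Let all poses be $I$. For $H=H_1$, draw the outliers from $U_{H_0}$. For $H=H_0$, draw them from $U_{rH_0}$ with probability $\beta/(2\eta)$, and from $U_{H_0}$ otherwise. In both cases the measurements are independent with law
$$\alpha[I]+\tfrac\beta2U_{rH_0}+\bigl(\tfrac\beta2+\eta\bigr)U_{H_0}.$$

**(c)** Here $p>3/4$ and $\beta/2>\eta$. Fix $\eta'\in(\eta,\beta/2)$. Choose a smallest candidate that satisfies (T1) and has at most $\eta'|E|$ inconsistent edges. With high probability the true candidate qualifies.

As in Section C.2, (T1) forces all labels into one orbit. Suppose this orbit has at least two elements. Each inlier with a uniformly drawn mode is then inconsistent with probability at least $1/2$. A union bound over labelings gives at least $(\beta/2-o(1))|E|$ inconsistent edges, which is too many. So the orbit is a fixed point, and we recover $H$ and all the sets $g_iH$.

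Next, choose $q_i\in g_iH$, with $q_1=I$, to maximize the gap of the graph $\{ij\in E:T_{ij}q_i=q_j\}$. For $q=g$, this graph contains the inliers with $h_{ij}=I$. Its gap is thus at least $(\alpha+\beta/K-o(1))\Delta$.

Any other choice has the form $q_i=g_ia_i$ with $a$ nonconstant. Let $S$ be a largest level set of $a$, and put $s=n-|S|\ge1$. There are at least $sn/K$ pairs across this cut. Independently, each is an outlier or an inlier with $h_{ij}=a_ja_i^{-1}$ with probability $(\eta+\beta/K)p_e$.

For each $s$ there are at most $K(nK)^s$ choices of $a$. Since $\Delta\gg\log n$, Chernoff's bound and a union bound show that every such cut has at most $(\eta+\beta/K+o(1))p_es|S|$ edges of these two types. Testing on the centered indicator of $S$ bounds the gap by $(\eta+\beta/K+o(1))\Delta$. As $\alpha>\eta$, the maximizer is $q=g$. ∎
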